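\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defin}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\wt}{\widetilde}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Max}{\operatorname{Max}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Best approximation pairs of proximinal sets]{Best approximation pairs of bounded convex proximinal sets in nonreflexive spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A best approximation pair (BAP) relative to two sets consists of two points, one in each set, whose distance equals the distance between the sets. It is known that a real Banach space is reflexive exactly when every two nonempty, closed, bounded and convex sets in it have a BAP. We show that this characterization fails if ``closed'' is replaced by ``proximinal''. Let $X$ be the dual of a separable real Banach space, and suppose that $X$ contains a copy of $c_0$, as $\ell_\infty$ and $L_\infty[0,1]$ do. We construct a strictly convex dual norm on $X$, arbitrarily close to the given one, for which a nonempty bounded convex set is proximinal if and only if it is weak-star compact. In this nonreflexive space every two bounded convex proximinal sets have a BAP, and their sum is proximinal. In the opposite direction, every nonreflexive real Banach space has an equivalent norm for which two bounded convex proximinal sets lie at distance $1$ and have no BAP.
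\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
Let $A$ and $B$ be nonempty subsets of a real Banach space $X$. A best approximation pair (BAP) relative to $(A,B)$ is a pair $(a,b)\in A\times B$ such that
\[
\|a-b\|=\dist(A,B):=\inf\{\|a'-b'\|\mid a'\in A,\ b'\in B\}.
\]
The set $A$ is proximinal if there is a BAP relative to $(A,\{x\})$ for every $x\in X$.

Reem and Censor \cite[Theorem 5.1]{RC} give 32 sufficient conditions for the existence of a BAP. Two of them concern us here. By Part (v), which is due to Xu \cite{Xu}, a BAP exists if one set is weakly sequentially compact and the other is convex and proximinal. By Part (xxiv), in the dual of a separable Banach space a BAP exists if one set is weak-star sequentially compact and the other is weak-star sequentially closed.

Many of the other conditions require reflexivity. This is explained in \cite[Remark 5.2(ii)]{RC} by James's theorem and by a theorem of B.-L.~Lin \cite[Theorem 4]{Lin}: $X$ is reflexive if and only if every two nonempty, closed, bounded and convex subsets have a BAP. However, the obstruction supplied by James's theorem appears already when one set is a point, since the other set fails to be proximinal. It does not show whether pairs of sets present a further obstruction. We therefore consider the following property of a normed space:
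\begin{equation}\tag{P}\label{P}
\textit{every two nonempty, bounded, convex and proximinal subsets have a BAP.}
\end{equation}

A BAP is the same thing as a representation $a-b$ of a point of least norm in $A-B$, so \eqref{P} is related to the proximinality of sums. Feder \cite{Feder}, answering Cheney and Wulbert \cite{CW}, showed that a closed sum of two proximinal subspaces need not be proximinal. Building on Pyatyshev \cite{Pya}, Sun, Sun, Zhang and Zheng \cite[Theorem 3.3]{SSZZ} found in every infinite-dimensional Banach space two proximinal sets whose sum is closed and not proximinal. Their sets are unbounded, and one is not convex.

\subsection{Contributions and motivation}
These results suggest that Lin's theorem might be improved to say that \eqref{P} characterizes reflexivity. Our main result, Theorem \ref{thm:main}, shows that it cannot. Suppose that $X$ is the dual of a separable Banach space and contains a copy of $c_0$. We construct a strictly convex dual norm on $X$, arbitrarily close to the given norm, for which \emph{every bounded convex proximinal set is weak-star compact}.

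Nonempty weak-star compact sets are proximinal for every dual norm, so this norm has as few bounded convex proximinal sets as a dual norm can have. Two consequences follow (Corollary \ref{cor:main}). First, the renormed space is nonreflexive and has \eqref{P}. Second, for bounded convex sets in this space the compactness hypothesis of \cite[Theorem 5.1(xxiv)]{RC} is necessary, even if the second set ranges only over singletons.

Theorem \ref{thm:converse} gives the part of the suggested improvement that is true: every nonreflexive Banach space fails \eqref{P} for some equivalent norm. Thus reflexivity is equivalent to the validity of \eqref{P} for all equivalent norms, but not to its validity for the given norm.

The closest earlier results are of two kinds. In the first, the norm or the ambient space is adapted to one given set. Examples are Kaufman's renormings for a fixed nonreflexive subspace \cite{Kaufman}, and the description in \cite{CLZZ} of the convex sets which are proximinal in every superspace. In the second, one norm excludes a whole family of subspaces. Read \cite{Read} renormed $c_0$ so that no subspace of finite codimension at least two is proximinal, and his result was extended to other spaces in \cite{KLMW}. In Theorem \ref{thm:main} one norm excludes all the bounded convex sets which are not weak-star closed. We know of no earlier nonreflexive dual space with this feature, and of no earlier nonreflexive Banach space with \eqref{P}. Our examples are nonseparable, and we do not know whether a separable nonreflexive Banach space can have \eqref{P}.

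\subsection{Paper layout}
Section \ref{sec:prelim} fixes the notation and states the known theorems that we use. Section \ref{sec:aux} contains five lemmas, which are proved in the Appendix. The main construction is in Section \ref{sec:main}, and the norms which fail \eqref{P} are in Section \ref{sec:converse}. The examples in Section \ref{sec:examples} show that the renorming, the boundedness and the convexity are all needed.

\section{Preliminaries}\label{sec:prelim}
All spaces are real, and $B_X$ is the closed unit ball of $X$. We write $d(x,A):=\dist(\{x\},A)$. Proximinal sets are nonempty and closed. A set is Chebyshev if every point has exactly one nearest point in it. For a linear functional $f$ and a set $C$, we denote by $\Max(f,C)$ the set of points of $C$ at which $f$ attains $\sup_C f$. A norm is strictly convex if and only if every nonzero continuous linear functional has at most one maximizer on its unit ball.

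When $X=Y^*$ we write $\pr{x}{y}$ for the duality and regard each $y\in Y$ as a functional on $X$. By a \emph{dual norm} on $X$ we mean an equivalent norm which is weak-star lower semicontinuous. Equivalently, its unit ball is weak-star compact, or it is the dual of an equivalent norm on $Y$. If $Y$ is separable, then the weak-star topology is metrizable on bounded subsets of $X$.

For a bounded subset $C$ of a Banach space $X$, we denote by $\wt C$ its weak-star closure in $X^{**}$. If $C$ is closed and convex, then $\wt C\cap X=C$. Elements of $X^*$ are also regarded as functionals on $X^{**}$.

We use the following known results.
\begin{enumerate}[(F1)]
\item (Bessaga--Pe{\l}czy\'nski \cite{BP}.) If $Y$ is a Banach space and $Y^*$ contains an isomorphic copy of $c_0$, then $Y$ contains a complemented copy of $\ell_1$.
\item (Ekeland \cite{Eke}.) Let $(\Sigma,\rho)$ be a complete metric space, $G:\Sigma\to[0,\infty)$ be continuous, $\alpha_0\in\Sigma$ and $\gamma>0$. Then there is $\alpha\in\Sigma$ such that $G(\alpha)+\gamma\rho(\alpha,\alpha_0)\le G(\alpha_0)$ and $G(\beta)\ge G(\alpha)-\gamma\rho(\alpha,\beta)$ for all $\beta\in\Sigma$.
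\item (Rosenthal \cite{Ros}, with the Eberlein--\v{S}mulian theorem.) The unit ball of a nonreflexive Banach space contains a sequence which is either weakly Cauchy and not weakly convergent, or equivalent to the unit vector basis of $\ell_1$.
\item (Bishop--Phelps \cite{BiP}.) The norm-attaining functionals on a Banach space are dense in its dual.
\item (\cite[Theorem 5.1(xxiv)]{RC}.) In the dual of a separable Banach space, a nonempty weak-star sequentially compact set and a nonempty weak-star sequentially closed set have a BAP.
\end{enumerate}

\section{Auxiliary results}\label{sec:aux}
In the next definition and the three lemmas after it, $Y$ is a separable Banach space and $X=Y^*$. The definition describes points at which a sphere, although possibly strictly convex, is flat in the limit along weak-star null sequences.

\begin{defin}
Let $N$ be a dual norm on $X$ with unit ball $U$. A vector $y\in Y\setminus\{0\}$ is a flat direction of $N$ if there are $u\in\Max(y,U)$ and $\delta>0$ such that
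\[
\limsup_{k\to\infty}N(u+z_k)\le 1
\]
for every weak-star null sequence $(z_k)$ in $\delta B_X$.
\end{defin}

This notion does not change if $B_X$ is replaced by the ball of an equivalent norm.

\begin{lem}\label{lem:flat}
Let $y$ be a flat direction of a strictly convex dual norm $N$. Let $A$ be bounded and proximinal with respect to $N$, and let $C$ be its weak-star closure in $X$. Then $\Max(y,C)\subseteq A$.
\end{lem}

\begin{lem}\label{lem:sum}
Let $N_0,N_1,\ldots$ be strictly convex dual norms with unit balls $U_0,U_1,\ldots$, and let $\lambda_j>0$ satisfy $\sum_j\lambda_j\sup_{x\in U_j}\|x\|<\infty$. Then
\[
U:=\Big\{\sum_{j=0}^\infty\lambda_jx_j\ \Big|\ x_j\in U_j\text{ for all }j\Big\}
\]
is the unit ball of a strictly convex dual norm $N$. Every flat direction of any one of the norms $N_j$ is a flat direction of $N$.
\end{lem}

\begin{lem}\label{lem:slope}
Let $C\subseteq X$ be convex and weak-star compact, let $p_0\in C$, and put $\Phi(y):=\max_{p\in C}\pr{p-p_0}{y}$. Let $V$ be a closed subspace of $Y$, and let $y\in Y$ and $\kappa>0$. Suppose that $\Phi(y+v)\ge\Phi(y)-\kappa\|v\|$ for all $v\in V$ of sufficiently small norm. Then some $p\in\Max(y,C)$ satisfies $\|(p-p_0)|_V\|\le\kappa$.
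\end{lem}

The last two lemmas are needed only in Section \ref{sec:converse}. In them $X$ is any Banach space, $(x_k)_{k\in\N}$ is a bounded sequence in $X$, and
\begin{equation}\label{eq:SE}
S_m:=\conv\{x_k\mid k\ge m\},\qquad S:=S_1,\qquad E:=\bigcap_{m=1}^\infty\wt{S}_m .
\end{equation}
The set $E$ is nonempty by compactness.

\begin{lem}\label{lem:hull}
Let $G\subseteq X$ be nonempty, bounded and convex, and let $A$ be the closed convex hull of $\bigcup_k(x_k+2^{-k}G)$. Then $\wt A$ consists exactly of the points
\[
\sum_k\lambda_kx_k+\tau g+\lambda e,
\]
where $g\in\wt G$, $e\in E$, $\lambda_k,\lambda\ge0$, $\lambda+\sum_k\lambda_k=1$ and $\tau=\sum_k2^{-k}\lambda_k$.
\end{lem}

\begin{lem}\label{lem:phi}
Suppose that $(x_k)$ is of one of the two types in \textup{(F3)}. Then $E\cap X=\emptyset$, and there is $c>0$ with the following property. If $f\in X^*$ and $f(x_k)<\sup_jf(x_j)$ for all $k$, then some $\varphi\in X^{***}$ with $\|\varphi\|\le c$ satisfies
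\[
\varphi=0\text{ on }X,\qquad \varphi=1\text{ on }\Max(f,\wt S),\qquad \varphi=0\text{ on }\Max(-f,\wt S).
\]
\end{lem}

\section{Existence of best approximation pairs in a nonreflexive space}\label{sec:main}
In view of Lemma \ref{lem:flat}, we seek a strictly convex norm with many flat directions. We arrange them along a tree. Each step in the tree adds a vector from a large subspace $V$, and records this step in a new coordinate of $\ell_1$. The record makes flatness possible. It is also small compared with the step, so a variational principle on the tree gives almost the same information as one on $V$.

\begin{prop}\label{prop:tree}
Let $Y=V\oplus_1\ell_1$, where $V\ne\{0\}$ is a separable Banach space, let $X=Y^*$, and let $n\in\N$. There is a strictly convex dual norm $N$ on $X$ with the following property. If $L>0$, $C\subseteq X$ is a convex weak-star compact set of diameter at most $L$, and $p_0\in C$, then there are a flat direction $y$ of $N$ and a point $p\in\Max(y,C)$ such that
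\[
\|(p-p_0)|_V\|\le 9L/n .
\]
Here the diameter and $\|\cdot\|$ refer to the original norms.
\end{prop}

\begin{proof}
{\bf Step 1: the tree.} Let $\mathcal D\subseteq V\setminus\{0\}$ be countable and dense in $V$. Let $T$ be the countable set of all nonempty finite sequences in $\mathcal D$. For $t\in T$, let $v(t)$ be the last term of $t$ and let $w(t):=\|v(t)\|>0$. We label the unit vector basis of $\ell_1$ as $\{e_0\}\cup\{e_t\mid t\in T\}$.

Let $\Sigma$ be the set of all empty, finite or infinite sequences $\alpha=(v_1,v_2,\ldots)$ in $\mathcal D$ with $\ell(\alpha):=\sum_i\|v_i\|\le1$. We identify $\alpha$ with the subset of $T$ formed by its nonempty finite initial segments, and put
\[
h_\alpha:=\sum_{t\in\alpha}w(t)e_t,\qquad
\rho(\alpha,\beta):=\|h_\alpha-h_\beta\|=\sum_{t\in\alpha\triangle\beta}w(t).
\]
Then $\rho\le2$ and $\rho(\alpha,\emptyset)=\ell(\alpha)$.

The metric space $(\Sigma,\rho)$ is complete. Indeed, let $(\alpha_k)$ be a Cauchy sequence. Since $w(t)>0$, each $t$ belongs either to all $\alpha_k$ with $k$ large or to none of them. The nodes of the first kind form a chain which is closed under taking nonempty initial segments and has total weight at most $1$. Hence they form an element $\alpha\in\Sigma$. The sequence $(h_{\alpha_k})$ converges in $\ell_1$, and its coordinatewise limit is $h_\alpha$.

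{\bf Step 2: a norm with a facet for each $\alpha$.} Define
\[
g_\alpha:=e_0+h_\alpha+n\sum_{t\in\alpha}v(t)\in Y .
\]
Then $\|g_\alpha\|\le n+2$ and $\|g_\alpha-g_\beta\|\le(n+1)\rho(\alpha,\beta)$. Define $u_\alpha\in B_X$ by
\[
u_\alpha|_V=0,\qquad \pr{u_\alpha}{e_0}=1-\tfrac12\ell(\alpha),\qquad
\pr{u_\alpha}{e_t}=\begin{cases}\ \ \,1/2,&t\in\alpha,\\-1/2,&t\notin\alpha.\end{cases}
\]
For all $\alpha,\beta\in\Sigma$ we have
\begin{equation}\label{eq:pairing}
\pr{u_\alpha}{g_\beta}
=1-\frac12\sum_{t\in\alpha}w(t)+\frac12\sum_{t\in\alpha\cap\beta}w(t)-\frac12\sum_{t\in\beta\setminus\alpha}w(t)
=1-\frac{\rho(\alpha,\beta)}2 .
\end{equation}
Consider the dual norm
\[
|x|:=\max\Big\{\tfrac12\|x\|,\ \sup_{\beta\in\Sigma}|\pr{x}{g_\beta}|\Big\},
\]
and let $\delta:=1/(4n+8)$. We claim that
\begin{equation}\label{eq:facet}
|u_\alpha+z|=1+\pr{z}{g_\alpha}\qquad\text{whenever }\alpha\in\Sigma\text{ and }\|z\|\le\delta .
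\end{equation}
Indeed, $|\pr{z}{g_\beta}|\le1/4$ for all $\beta$, so the right-hand side is at least $3/4$. By \eqref{eq:pairing},
\[
-\tfrac14\le\pr{u_\alpha+z}{g_\beta}
\le1+\pr{z}{g_\alpha}-\big(\tfrac12-(n+1)\delta\big)\rho(\alpha,\beta)
\le1+\pr{z}{g_\alpha},
\]
and the upper bound is attained at $\beta=\alpha$. Since also $\frac12\|u_\alpha+z\|\le3/4$, the claim follows. In particular, $|u_\alpha|=1$.

{\bf Step 3: strict convexity.} Choose numbers $0<c_t\le w(t)$ with $\sum_{t\in T}c_t\le1$, and a dense sequence $(d_i)_{i\ge1}$ in $B_V$. Define $R:X\to Y$ by
\[
Rx:=\pr{x}{e_0}e_0+\sum_{t\in T}c_t\pr{x}{e_t}e_t+\sum_{i=1}^\infty2^{-i}\pr{x}{d_i}d_i .
\]
The vectors $e_0,e_t,d_i$ span a dense subspace of $Y$, so $(x,x')\mapsto\pr{x}{Rx'}$ is an inner product on $X$. Its quadratic form $Q(x):=\pr{x}{Rx}$ is at most $3\|x\|^2$. It is a sum of nonnegative weak-star continuous functions which converges uniformly on bounded sets. Hence $Q$ is weak-star lower semicontinuous, and it is weak-star continuous on bounded sets. It follows that
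\[
N(x):=\big(|x|^2+Q(x)\big)^{1/2}
\]
is a strictly convex dual norm.

Put $y_\alpha:=g_\alpha+Ru_\alpha$. By the Cauchy--Schwarz inequality, every $x\in X$ satisfies
\[
\pr{x}{y_\alpha}\le|x|\,|u_\alpha|+Q(x)^{1/2}Q(u_\alpha)^{1/2}\le N(x)N(u_\alpha),
\]
with equality throughout for $x=u_\alpha$. Thus $y_\alpha\ne0$, and $u_\alpha/N(u_\alpha)$ maximizes $y_\alpha$ on the unit ball of $N$. If $(z_k)$ is a weak-star null sequence in $\delta B_X$, then $|u_\alpha+z_k|\to1$ by \eqref{eq:facet}, and $Q(u_\alpha+z_k)\to Q(u_\alpha)$. Hence $N(u_\alpha+z_k)\to N(u_\alpha)$. Dividing by $N(u_\alpha)$, we see that every $y_\alpha$ is a flat direction of $N$.

We also need to know how $y_\alpha$ varies. Since $u_\alpha$ vanishes on $V$,
\[
\|Ru_\alpha-Ru_\beta\|=\tfrac12|\ell(\alpha)-\ell(\beta)|+\sum_{t\in\alpha\triangle\beta}c_t\le2\rho(\alpha,\beta).
\]
Therefore, with $r_\alpha:=e_0+h_\alpha+Ru_\alpha$,
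\begin{equation}\label{eq:y}
y_\alpha=n\sum_{t\in\alpha}v(t)+r_\alpha,\qquad
\|r_\alpha-r_\beta\|\le3\rho(\alpha,\beta),\qquad \|y_\emptyset\|\le3 .
\end{equation}
In particular, $\alpha\mapsto y_\alpha$ is continuous.

{\bf Step 4: the variational argument.} Let $C$, $L$ and $p_0$ be as in the statement, and let $\Phi(y):=\max_{p\in C}\pr{p-p_0}{y}$. This function is nonnegative and $L$-Lipschitz, and $\Phi(y_\emptyset)\le3L$. Apply (F2) to $\beta\mapsto\Phi(y_\beta)$, with $\alpha_0=\emptyset$ and $\gamma=6L$. We obtain $\alpha\in\Sigma$ such that $\ell(\alpha)\le1/2$ and
\begin{equation}\label{eq:ekeland}
\Phi(y_\beta)\ge\Phi(y_\alpha)-6L\rho(\alpha,\beta)\qquad\text{for all }\beta\in\Sigma .
\end{equation}

Fix $v\in\mathcal D$ with $\|v\|<1/2$. Let $\alpha_k$ consist of the first $k$ terms of $\alpha$, or of all its terms if it has fewer. Let $\beta_k$ be $\alpha_k$ followed by $v$. Then $\beta_k\in\Sigma$, $\rho(\alpha_k,\beta_k)=\|v\|$ and $\rho(\alpha_k,\alpha)\to0$. By \eqref{eq:y} we have $\|y_{\beta_k}-y_{\alpha_k}-nv\|\le3\|v\|$. Together with \eqref{eq:ekeland} this gives
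\[
\Phi(y_{\alpha_k}+nv)\ge\Phi(y_{\beta_k})-3L\|v\|\ge\Phi(y_\alpha)-9L\|v\|-6L\rho(\alpha_k,\alpha).
\]
Letting $k\to\infty$, we get $\Phi(y_\alpha+nv)\ge\Phi(y_\alpha)-9L\|v\|$. By density this holds for all $v\in V$ with $\|v\|<1/2$. Lemma \ref{lem:slope}, with $y=y_\alpha$ and $\kappa=9L/n$, completes the proof.
\end{proof}

The proposition gives no control of $p-p_0$ on the coordinates used for the records. To overcome this we use infinitely many disjoint sets of coordinates. Any fixed functional on $X$ is small on all but finitely many of them.

\begin{thm}\label{thm:main}
Let $Y$ be a separable Banach space such that $X=Y^*$ contains an isomorphic copy of $c_0$, and let $\varepsilon>0$. There is a strictly convex dual norm $N$ on $X$ such that
\[
(1+\varepsilon)^{-1}\|x\|\le N(x)\le\|x\|\qquad\text{for all }x\in X,
\]
and such that a nonempty bounded convex subset of $X$ is proximinal with respect to $N$ if and only if it is weak-star compact.
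\end{thm}

\begin{proof}
By (F1) there is an equivalent norm $\|\cdot\|'$ on $Y$ for which $Y=Z\oplus_1\ell_1$, where $Z$ is a closed subspace. We denote the induced norms on $X$ and $X^*$ by $\|\cdot\|'$ as well. Partition $\N$ into infinite sets $M_1,M_2,\ldots$, and put $V_n:=Z\oplus_1\ell_1(\N\setminus M_n)$. Then
\[
Y=V_n\oplus_1\ell_1(M_n),\qquad X=V_n^*\oplus_\infty H_n,\qquad\text{where }H_n:=\ell_\infty(M_n).
\]
A finite sum of $\|\cdot\|'$-unit vectors taken from distinct spaces $H_n$ is again a unit vector. Consequently,
\begin{equation}\label{eq:small}
\sum_{n=1}^\infty\|F|_{H_n}\|'\le\|F\|'\qquad\text{for all }F\in X^*.
\end{equation}

For each $n\ge1$, apply Proposition \ref{prop:tree} to the decomposition $Y=V_n\oplus_1\ell_1(M_n)$ and to the integer $n$. Call the resulting norm $N_n$ and its unit ball $U_n$. Choose $\eta>0$ with $\eta N_1\le\frac\varepsilon2\|\cdot\|$, and put $N_0:=(\|\cdot\|+\eta N_1)/(1+\frac\varepsilon2)$. This is a strictly convex dual norm. Its unit ball satisfies $B_X\subseteq U_0\subseteq(1+\frac\varepsilon2)B_X$, where $B_X$ is the ball of the original norm.

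Put $\lambda_0:=1$, and for $n\ge1$ choose $\lambda_n>0$ with $\lambda_nU_n\subseteq2^{-n-1}\varepsilon B_X$. Let $N$ be the norm given by Lemma \ref{lem:sum}. Its unit ball lies between $B_X$ and $(1+\varepsilon)B_X$, which gives the stated inequalities. Nonempty weak-star compact sets are proximinal with respect to $N$ by (F5).

Conversely, let $A$ be bounded, convex and proximinal with respect to $N$. Let $C$ be its weak-star closure in $X$, and let $L>0$ be an upper bound for the $\|\cdot\|'$-diameter of $C$. Fix $p_0\in C$. For every $n\ge1$, Proposition \ref{prop:tree} provides a flat direction $y_n$ of $N_n$ and a point $p_n\in\Max(y_n,C)$ with $\|(p_n-p_0)|_{V_n}\|'\le9L/n$. By Lemma \ref{lem:sum}, $y_n$ is a flat direction of $N$. Hence $p_n\in A$ by Lemma \ref{lem:flat}.

The component of $p_n-p_0$ in $V_n^*$ has $\|\cdot\|'$-norm at most $9L/n$, and its component in $H_n$ has $\|\cdot\|'$-norm at most $L$. By \eqref{eq:small}, every $F\in X^*$ therefore satisfies
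\[
|F(p_n-p_0)|\le\frac{9L}{n}\|F\|'+L\,\|F|_{H_n}\|'\longrightarrow0 .
\]
Thus $p_n\to p_0$ weakly. The set $A$ is closed and convex, hence weakly closed, and so $p_0\in A$. This proves that $A=C$, and $C$ is weak-star compact.
\end{proof}

\begin{cor}\label{cor:main}
Let $(X,N)$ be as in Theorem \ref{thm:main}. For a nonempty bounded convex set $A\subseteq X$ the following are equivalent:
\begin{enumerate}[(i)]
\item $A$ is weak-star compact;
\item there is a BAP relative to $(A,B)$ for every nonempty weak-star sequentially closed set $B$;
\item there is a BAP relative to $(A,B)$ for every bounded convex proximinal set $B$;
\item there is a BAP relative to $(A,\{x\})$ for every $x\in X$;
\item $A$ is a Chebyshev set.
\end{enumerate}
In particular, $(X,N)$ is a nonreflexive Banach space with property \eqref{P}. Moreover, finite sums and nonempty intersections of bounded convex proximinal subsets of $(X,N)$ are proximinal.
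\end{cor}

\begin{proof}
Since $Y$ is separable, (i) implies (ii) by (F5). By Theorem \ref{thm:main}, (ii) implies (iii) and (v) implies (i). Clearly (iii) implies (iv), and (iv) implies (v) because $N$ is strictly convex and $A$ is convex. The space is nonreflexive since it contains $c_0$, and it has \eqref{P} since (iv) implies (iii). Finally, finite sums and intersections of weak-star compact sets are weak-star compact.
\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item Theorem \ref{thm:main} applies to $\ell_\infty$, to $L_\infty[0,1]$ and to the space of bounded operators on $\ell_2$. The starting norm can be any dual norm, so the norms in the theorem are dense among the dual norms on these spaces.
\item Several ingredients of the proof are known. Step 4 adapts the usual variational proof of the density of support points; see \cite{Phelps} for the weak-star version of that result. Formula \eqref{eq:pairing} comes from the representation of Lipschitz functions on a weighted tree as elements of $\ell_\infty$; see \cite{Godard}. Morris \cite{Morris} used a perturbation of the norm to obtain a strictly convex ball which keeps some flatness in the bidual, and Step 3 uses the same idea. The additional point here is that a single tree of flat directions serves all sets $C$ at once.
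\end{enumerate}
\end{remark}

\section{Non-existence of a best approximation pair after renorming}\label{sec:converse}
We now show that a nonreflexive space cannot have \eqref{P} for all equivalent norms. It is easy to place two sets so that their distance is not attained. The work lies in making both of them proximinal.

\begin{thm}\label{thm:converse}
Every nonreflexive Banach space $X$ has an equivalent norm for which there are bounded convex proximinal sets $A$ and $B$, with nonempty interiors, such that $\dist(A,B)=1$ and there is no BAP relative to $(A,B)$.
\end{thm}

\begin{proof}
Choose $f_0\in X^*$ and $v\in X$ with $\|f_0\|=1$ and $f_0(v)=2$. The kernel of $f_0$ is nonreflexive, so its unit ball contains a sequence $(x_k)$ as in (F3). Let $S$ and $E$ be as in \eqref{eq:SE}, and let $c$ be given by Lemma \ref{lem:phi}. Put
\[
D:=\overline{B_X+c(S-S)},\qquad
U:=\{\mu d+(1-\mu)tv\mid d\in D,\ \mu\in[0,1],\ |t|\le2\}.
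\]
The set $U$ is the convex hull of $D$ and a compact segment. It is closed, bounded and symmetric, and it contains $B_X$. Hence it is the unit ball of an equivalent norm $N$, to which all distances below refer. We have $\wt D=B_{X^{**}}+c(\wt S-\wt S)$, and $\wt U$ is given by the formula for $U$ with $\wt D$ in place of $D$. Define
\[
A_\pm:=\overline{\conv}\bigcup_{k}\big(x_k+2^{-k}(D\pm v)\big),\qquad A:=A_-,\qquad B:=A_++2v .
\]
These sets are bounded, closed and convex, and have nonempty interiors.

{\bf Step 1: there is no BAP.} We have $f_0\le-1$ on $\wt D-v$ and $f_0=0$ on $\wt S$. By Lemma \ref{lem:hull}, $f_0\le0$ on $\wt A$, with equality only at points of $E$. Since $E\cap X=\emptyset$, it follows that $f_0<0$ on $A$. In the same way $f_0>0$ on $A_+$, so $f_0>4$ on $B$. Since $\sup_Uf_0=4$, we get $N(b-a)>1$ for all $(a,b)\in A\times B$. On the other hand, $x_k-2^{-k}v\in A$ and $x_k+2^{-k}v+2v\in B$, and these points are at distance at most $1+2^{-k}$. Thus $\dist(A,B)=1$, and the distance is not attained.

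{\bf Step 2: both sets are proximinal.} This step does not use $f_0$, and replacing $v$ by $-v$ leaves $U$ unchanged. So it is enough to treat $A$. Let $x\in X\setminus A$ and $r:=d(x,A)>0$. By the separation theorem there is $f\in X^*$ with
\[
\sup_Uf=1,\qquad f(x)=\sup_Af+r .
\]
Let $a\in\wt A$ be a weak-star cluster point of a sequence in $A$ whose distances from $x$ tend to $r$. Then $u:=(x-a)/r\in\wt U$. Since $f(x)=f(a)+rf(u)$, we have $a\in\Max(f,\wt A)$ and $u\in\Max(f,\wt U)$. Using Lemma \ref{lem:hull} with $G=D-v$, write
\[
a=z+\tau d+\lambda e,\qquad u=\mu d'+(1-\mu)tv,
\]
where $z:=\sum_k\lambda_kx_k-\tau v\in X$, $d,d'\in\wt D$, $e\in E$, $\mu\in[0,1]$ and $|t|\le2$. There are three cases.

\emph{Case 1: $\lambda=0$.} Then $\tau>0$. Since $x=a+ru\in X$, the point
\[
d_0:=\frac{\tau d+r\mu d'}{\tau+r\mu}
\]
belongs to $\wt D\cap X=D$. Hence $a_0:=z+\tau d_0\in\wt A\cap X=A$, and $x-a_0=r(\mu d_0+(1-\mu)tv)\in rU$. So $a_0$ is a nearest point to $x$ in $A$.

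\emph{Case 2: $f(v)\ge\sup_Df$.} Since $\sup_Df>0$, we have $f(2v)>\sup_Df$, and $2v$ is the only maximizer of $f$ on $\wt U$. Hence $u=2v$, and $a=x-2rv\in\wt A\cap X=A$ is a nearest point to $x$.

\emph{Case 3: $\lambda>0$ and $f(v)<\sup_Df$.} We show that this is impossible. The maximizer $a$ is a convex combination of $e$ and a point of $\wt A$, in which $e$ has weight $\lambda>0$. Hence $f(e)=\sup_Af$, and for every $k$,
\[
f(x_k)<f(x_k)+2^{-k}\big(\sup_Df-f(v)\big)\le f(e).
\]
Since $e\in\wt S$, it follows that $f(e)=\sup_jf(x_j)$ and $e\in\Max(f,\wt S)$. Let $\varphi$ be given by Lemma \ref{lem:phi}, so that $\varphi(e)=1$.

Every maximizer of $f$ on $\wt D$ has the form $b+c(s-s')$, with $b\in B_{X^{**}}$, $s\in\Max(f,\wt S)$ and $s'\in\Max(-f,\wt S)$. At such a point the value of $\varphi$ is $\varphi(b)+c\ge0$. Now $d$ is such a maximizer if $\tau>0$, because $z+\tau\wt D+\lambda e\subseteq\wt A$. Likewise, $d'$ is such a maximizer if $\mu>0$. Therefore
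\[
0=\varphi(x)=\tau\varphi(d)+\lambda+r\mu\varphi(d')\ge\lambda>0,
\]
a contradiction.
\end{proof}

\begin{cor}
A Banach space is reflexive if and only if it has property \eqref{P} with respect to every equivalent norm.
\end{cor}

\begin{proof}
Proximinal sets are closed, so a reflexive space has \eqref{P} for every equivalent norm by the theorem of Lin quoted in the Introduction. The converse is Theorem \ref{thm:converse}.
\end{proof}

\begin{remark}
Consider replacing the weak sequential compactness in \cite[Theorem 5.1(v)]{RC} by boundedness, convexity and proximinality. Theorem \ref{thm:converse} shows that the resulting statement fails, after a renorming, in every nonreflexive Banach space, even for two bounded sets. Corollary \ref{cor:main} shows that for two bounded sets the renorming cannot always be avoided.
\end{remark}

\section{Illustrative examples and counterexamples}\label{sec:examples}
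For a weak-star null sequence $(z_k)$ in the dual of a Banach space, put
\[
\Delta(z_k):=\Big\{\sum_k\lambda_kz_k\ \Big|\ \lambda_k\ge0,\ \sum_k\lambda_k\le1\Big\}.
\]
This is the image of a convex weak-star compact subset of $\ell_1=c_0^*$ under a weak-star continuous operator. So it is convex and weak-star compact, and hence proximinal for every dual norm.

\begin{example}[The usual norm of $\ell_\infty$ fails \eqref{P}]
Let $A:=B_{c_0}\subseteq\ell_\infty$. For $x\in\ell_\infty$ put $r:=\max\{\|x\|-1,\limsup_i|x_i|\}$. Clearly $d(x,A)\ge r$. The sequence with terms $\operatorname{sign}(x_i)\max\{|x_i|-r,0\}$ lies in $A$ and is within $r$ of $x$. Thus $d(x,A)=r$ and $A$ is proximinal, although it is not weak-star closed.

Let $z_k$ have coordinates $0$ before the $k$-th place and $k/(2k+2)$ from that place on, and let $B:=(1,1,\ldots)-\Delta(z_k)$. A point $b\in B$ with coefficients $\lambda_k$ satisfies
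\[
d(b,A)=\lim_ib_i=1-\sum_k\frac{k\lambda_k}{2k+2}>\frac12 .
\]
The infimum of these numbers is $1/2$, so there is no BAP relative to $(A,B)$. By Theorem \ref{thm:main}, an arbitrarily small change of the norm removes all such examples.
\end{example}

\begin{example}[Both sets must be bounded]
Let $(X,N)$ be as in Theorem \ref{thm:main}. Since $Y$ is a proper closed subspace of $X^*$, (F4) gives a functional $F\in X^*\setminus Y$ which has norm one and attains its norm with respect to $N$. The hyperplane $B:=\{x\mid F(x)=2\}$ is then proximinal and not weak-star closed. Since $Y$ is separable, $F$ is not weak-star sequentially continuous. After passing to a subsequence and rescaling, we obtain a weak-star null sequence with $F(z_k)=k/(k+1)$. Let $A:=\Delta(z_k)$. Every $a\in A$ satisfies $d(a,B)=2-F(a)>1=\dist(A,B)$, so there is no BAP.
\end{example}

\begin{example}[Both sets must be convex]
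In the same space, the sphere $B:=\{x\mid N(x)=2\}$ is bounded and proximinal, and it is not weak-star closed. Rescale the sequence of the previous example so that $N(z_k)=k/(k+1)$, and let $A:=\Delta(z_k)$. Every $a\in A$ satisfies $d(a,B)=2-N(a)>1=\dist(A,B)$. Again there is no BAP.
\end{example}

\section*{Appendix}
Here we prove the lemmas of Section \ref{sec:aux}.

\begin{proof}[Proof of Lemma \ref{lem:flat}]
Let $U$ be the unit ball of $N$, and let $u$ and $\delta$ witness that $y$ is a flat direction. Let $p\in\Max(y,C)$, and take $a_k\in A$ with $a_k\to p$ in the weak-star topology. Choose $r>0$ so large that $\|p-a_k\|\le r\delta$ for all $k$, and put $x:=p+ru$. Then
\[
\limsup_kN(x-a_k)=r\limsup_kN\big(u+(p-a_k)/r\big)\le r .
\]
Since $A$ is proximinal, some $a\in A$ satisfies $N(x-a)\le r$. The point $u':=u+(p-a)/r$ thus lies in $U$. Moreover $\pr{u'}{y}\ge\pr{u}{y}$, because $p$ maximizes $y$ on $C$. Strict convexity gives $u'=u$, so $p=a\in A$.
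\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sum}]
The series which defines $U$ converges uniformly on $\prod_jU_j$. Hence $U$ is a continuous image of this product of weak-star compact sets, and it is weak-star compact. It is also bounded, convex and symmetric, and it contains $\lambda_0U_0$. So it is the unit ball of a dual norm $N$.

For $F\in X^*\setminus\{0\}$ we have $\sup_UF=\sum_j\lambda_j\sup_{U_j}F$. Thus $\sum_j\lambda_jx_j$ maximizes $F$ on $U$ if and only if $x_j\in\Max(F,U_j)$ for all $j$. Each of these sets has at most one point, so $N$ is strictly convex.

Let $y$ be a flat direction of $N_i$, witnessed by $u_i$ and $\delta$. For $j\ne i$ take $u_j\in\Max(y,U_j)$, which is possible by weak-star compactness. Then $u:=\sum_j\lambda_ju_j\in\Max(y,U)$. Let $(z_k)$ be a weak-star null sequence in $\lambda_i\delta B_X$. Then $m_k:=\max\{1,N_i(u_i+z_k/\lambda_i)\}$ tends to $1$, and
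\[
u+z_k=\lambda_i(u_i+z_k/\lambda_i)+\sum_{j\ne i}\lambda_ju_j\in m_kU .
\]
Hence $\limsup_kN(u+z_k)\le1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:slope}]
Fix $v\in V$. For small $s>0$ choose $p_s\in\Max(y+sv,C)$. Then
\[
\Phi(y)+s\pr{p_s-p_0}{v}\ge\Phi(y+sv)\ge\Phi(y)-\kappa s\|v\| .
\]
In addition, $\pr{p_s-p_0}{y}=\Phi(y+sv)-s\pr{p_s-p_0}{v}$ tends to $\Phi(y)$ as $s\to0$. So any weak-star cluster point $p$ of $p_s$ as $s\to0$ lies in $\Max(y,C)$ and satisfies $\pr{p-p_0}{v}\ge-\kappa\|v\|$.

The set $K:=\{(p-p_0)|_V\mid p\in\Max(y,C)\}$ is convex and weak-star compact in $V^*$. If it were disjoint from $\kappa B_{V^*}$, then the separation theorem would give $v\in V$ with $\max_{q\in K}\pr{q}{v}<-\kappa\|v\|$. This contradicts the previous paragraph.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hull}]
The set $\wt A$ contains every set $x_k+2^{-k}\wt G$. For a fixed $g_0\in G$ we have $\wt S_m\subseteq\wt A+2^{-m}\|g_0\|B_{X^{**}}$ for all $m$, so $\wt A$ also contains $E$. Being bounded, closed and convex, it contains all the points listed in the lemma.

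Conversely, each $a\in\wt A$ is the weak-star limit of a net $\sum_k\lambda_k^ix_k+\tau^ig^i$. Here $(\lambda^i_k)_k$ is a finitely supported probability vector, $\tau^i=\sum_k2^{-k}\lambda_k^i$ and $g^i\in G$. Pass to a subnet along which $\lambda_k^i\to\lambda_k$ for every $k$ and $g^i\to g\in\wt G$. Then $\tau^i\to\tau:=\sum_k2^{-k}\lambda_k$, and for every $m$,
\[
a-\tau g-\sum_{k<m}\lambda_kx_k=\Big(1-\sum_{k<m}\lambda_k\Big)s_m\qquad\text{for some }s_m\in\wt S_m .
\]
Let $\lambda:=1-\sum_k\lambda_k$, and let $e$ be a weak-star cluster point of $(s_m)$. Then $e\in E$ and $a-\tau g-\sum_k\lambda_kx_k=\lambda e$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:phi}]
For $f$ as in the statement, put $\alpha:=\inf_kf(x_k)$ and $\beta:=\sup_kf(x_k)$. These are the minimum and the maximum of $f$ on $\wt S$, and $\alpha<\beta$.

Suppose first that $(x_k)$ is weakly Cauchy and not weakly convergent. Then $E=\{e\}$, where $e\in X^{**}\setminus X$ is its weak-star limit. Choose $\varphi\in X^{***}$ with $\varphi|_X=0$ and $\varphi(e)=1$, and put $c:=\|\varphi\|$. By Lemma \ref{lem:hull} with $G=\{0\}$, every point of $\wt S$ has the form $\sum_k\lambda_kx_k+\lambda e$. At a maximizer of $f$ all the $\lambda_k$ vanish, because $f(x_k)<\beta$. So $e$ is the only maximizer and $f(e)=\beta$. At a minimizer we must then have $\lambda=0$, so the minimizer lies in $X$. Thus $\varphi$ has the required values.

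Suppose now that $(x_k)$ is equivalent to the unit vector basis of $\ell_1$. Then $E\cap X=\bigcap_m\overline{S_m}$, which is empty since the corresponding intersection in $\ell_1$ is empty. By the Hahn--Banach theorem there is $c>0$ such that every sequence of zeros and ones equals $(g(x_k))_k$ for some $g\in X^*$ with $\|g\|\le c/2$. For each $m$ choose such a functional $g_m$ with $g_m(x_k)=1$ if $k\ge m$ and $f(x_k)>(\alpha+\beta)/2$, and $g_m(x_k)=0$ otherwise. Since $f(x_k)<\beta$ for the finitely many $k<m$, there is $\gamma_m>0$ such that
\[
0\le1-g_m(s)\le\gamma_m(\beta-f(s)),\qquad 0\le g_m(s)\le\gamma_m(f(s)-\alpha)
\]
whenever $s$ is one of the points $x_k$. These inequalities extend to all $s\in\wt S$. Hence $g_m=1$ on $\Max(f,\wt S)$ and $g_m=0$ on $\Max(-f,\wt S)$.

Let $\Gamma$ be a weak-star cluster point of $(g_m)$ in $X^{***}$. It takes the same values on these two sets. The functional $g:=\Gamma|_X\in X^*$ vanishes at every $x_k$, and therefore on $\wt S$. So $\varphi:=\Gamma-g$ has all the required properties.
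\end{proof}

\begin{thebibliography}{99}

\bibitem{BP} {\sc Bessaga, C., and Pe{\l}czy\'nski, A.} On bases and unconditional convergence of series in Banach spaces. {\em Studia Math. 17} (1958), 151--164.

\bibitem{BiP} {\sc Bishop, E., and Phelps, R.~R.} A proof that every Banach space is subreflexive. {\em Bull. Amer. Math. Soc. 67} (1961), 97--98.

\bibitem{CW} {\sc Cheney, E.~W., and Wulbert, D.~E.} The existence and unicity of best approximations. {\em Math. Scand. 24} (1969), 113--140.

\bibitem{CLZZ} {\sc Cheng, L.~X., Luo, Z.~H., Zhang, W., and Zheng, B.~T.} On proximinality of convex sets in superspaces. {\em Acta Math. Sin. (Engl. Ser.) 32} (2016), 633--642.

\bibitem{Eke} {\sc Ekeland, I.} On the variational principle. {\em J. Math. Anal. Appl. 47} (1974), 324--353.

\bibitem{Feder} {\sc Feder, M.} On the sum of proximinal subspaces. {\em J. Approx. Theory 49} (1987), 144--148.

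\bibitem{Godard} {\sc Godard, A.} Tree metrics and their Lipschitz-free spaces. {\em Proc. Amer. Math. Soc. 138} (2010), 4311--4320.

\bibitem{KLMW} {\sc Kadets, V., L\'opez, G., Mart\'{\i}n, M., and Werner, D.} Equivalent norms with an extremely nonlineable set of norm attaining functionals. {\em J. Inst. Math. Jussieu 19} (2020), 259--279.

\bibitem{Kaufman} {\sc Kaufman, R.} Descriptive theory of nearest points in Banach spaces. {\em Illinois J. Math. 54} (2010), 1157--1162.

\bibitem{Lin} {\sc Lin, B.-L.} Distance-sets in normed vector spaces. {\em Nieuw Arch. Wisk. (3) 14} (1966), 23--30.

\bibitem{Morris} {\sc Morris, P.} Disappearance of extreme points. {\em Proc. Amer. Math. Soc. 88} (1983), 244--246.

\bibitem{Phelps} {\sc Phelps, R.~R.} Weak$^*$ support points of convex sets in $E^*$. {\em Israel J. Math. 2} (1964), 177--182.

\bibitem{Pya} {\sc Pyatyshev, I.~A.} Operations on approximatively compact sets. {\em Math. Notes 82} (2007), 653--659.

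\bibitem{Read} {\sc Read, C.~J.} Banach spaces with no proximinal subspaces of codimension 2. {\em Israel J. Math. 223} (2018), 493--504.

\bibitem{RC} {\sc Reem, D., and Censor, Y.} The best approximation pair problem relative to two subsets in a normed space. arXiv:2403.18767 (2024). Numbering as in the version dated September 7, 2026.

\bibitem{Ros} {\sc Rosenthal, H.~P.} A characterization of Banach spaces containing $\ell^1$. {\em Proc. Nat. Acad. Sci. U.S.A. 71} (1974), 2411--2413.

\bibitem{SSZZ} {\sc Sun, L., Sun, Y., Zhang, W., and Zheng, Z.} On the sum of simultaneously proximinal sets. arXiv:2002.11961 (2020).

\bibitem{Xu} {\sc Xu, X.} A result on best proximity pair of two sets. {\em J. Approx. Theory 54} (1988), 322--325.

\end{thebibliography}

\end{document}
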